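\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,xspace,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rcp}{\textsc{ReCiPe}\xspace}
\newcommand{\ltl}{\textsc{ltl}\xspace}
\newcommand{\ltol}{\textsc{ltol}\xspace}
\newcommand{\fltol}{\textsc{fltol}\xspace}
\newcommand{\pspace}{\textsc{pspace}\xspace}
\newcommand{\exptime}{\textsc{exptime}\xspace}
\newcommand{\nexptime}{\textsc{nexptime}\xspace}
\newcommand{\expspace}{\textsc{expspace}\xspace}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Prof}{\mathcal{P}}
\newcommand{\Sys}{\mathit{Sys}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
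\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Fair}{\mathsf{Fair}}
\newcommand{\addr}{\mathsf{to}}
\newcommand{\exis}{\bullet^{\exists}}
\newcommand{\all}{\bullet^{\forall}}
\newcommand{\nxt}[1]{\langle #1\rangle}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Closed}{\mathrm{Closed}}
\newcommand{\Open}{\mathrm{Open}}

\begin{document}

\title[Verification of Open Reconfigurable Systems]{Verification of Open Reconfigurable Multi-Agent Systems with Temporal Quantification over Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the \pspace bounds of Abd Alrahman and Piterman for the logic \ltol and closed \rcp systems in two directions: systems may be open, and a quantifier over receiver profiles may span a whole computation. Satisfiability, closed model checking and open model checking remain \pspace-complete when \ltol is given a freely nested operator stating that every profile satisfies a co-safety formula infinitely often.
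We then consider a top-level assumption that every profile obeys a fixed nonempty $\omega$-regular pattern. For closed and for open systems, three decidable conditions determine whether model checking under this assumption is \pspace-complete, \exptime-complete, or co-\nexptime-hard. Satisfiability has the dual classification. Unless \pspace equals \exptime, this identifies all the patterns that preserve polynomial space.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a reconfigurable multi-agent system the receivers of a message are chosen at run-time. The \rcp formalism of Abd Alrahman, Perelli and Piterman~\cite{APP20} models this by attaching to each message a predicate over a set $\CV$ of common variables. We call an assignment to $\CV$ a \emph{profile}, so a predicate is a set of profiles. The accompanying logic \ltol extends \ltl with quantifiers over the profiles that the current message addresses.

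The first decision procedures for \ltol needed exponential space. Abd Alrahman and Piterman~\cite{AP21} then proved that satisfiability, and model checking of symbolically given closed systems, are \pspace-complete. Later work has supplied tools and further modes of communication~\cite{AAP22,AADP23,AADP26}. We know of no stronger complexity result for the logic.

The theorem of~\cite{AP21} has two restrictions. First, all messages must come from the system itself. Efficient analysis of open systems is left there as future work. Second, a quantifier concerns a single message, so it cannot follow a profile from one message to another. Either restriction can be lifted by brute force. One may compose the system with an environment that stores an arbitrary predicate, and one may write a separate conjunct for each profile. Both constructions have size exponential in $|\CV|$, and they lead back to \expspace.

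We obtain two results that lift both restrictions together.
\begin{enumerate}
\item[(i)] We add to \ltol an operator stating that every profile satisfies a given co-safety formula infinitely often. It may be negated and nested. The resulting logic \fltol is exponentially more succinct than \ltol. Its satisfiability, closed model checking and open model checking problems are \pspace-complete, with no parameter fixed (Theorem~\ref{thm:fair}). The two \pspace theorems of~\cite{AP21} are special cases.
\item[(ii)] We determine which other requirements on all profiles can be assumed at this cost. Fix a nonempty $\omega$-regular pattern $L$, and consider specifications of the form ``if every profile obeys $L$, then $\varphi$'', with $\varphi$ in \ltol. Model checking is then \pspace-complete, \exptime-complete, or co-\nexptime-hard, and the case is computable from $L$. We prove this for closed and for open systems, together with the dual statement for satisfiability (Theorem~\ref{thm:main}).
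\end{enumerate}
In the last case of (ii) we give an \expspace upper bound but do not determine the exact complexity.

Two ideas underlie the algorithms. The predicates available to the environment are covered by intervals with short descriptions, inside which each profile can be treated independently. Also, for the easy patterns there is a cycle that is best for all profiles at once, and its effect on one profile can be recomputed whenever it is needed.

Sect.~\ref{sec:overview} illustrates the problems and Sect.~\ref{sec:bck} collects background. Sect.~\ref{sec:open} defines open systems. Results (i) and (ii) are proved in Sect.~\ref{sec:logic} and Sect.~\ref{sec:patterns}. Sect.~\ref{sec:exp} classifies some common patterns, and Sect.~\ref{sec:conc} discusses related work.

\section{An informal account}\label{sec:overview}

Consider the manufacturing scenario of~\cite{AP21}, where a product line recruits robots by $\mathsf{team}$ messages and robots join by $\mathsf{form}$ messages. The profile of a robot records its type, whether it is assigned, and its stage of production. It could also record a position or a list of tools. Each further bit doubles the number of profiles.

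Suppose that we verify one line without knowing the rest of the factory. The other agents may send any message to any set of profiles, so the line is an open system. Its correctness will usually depend on assumptions about the factory. One assumption is that no kind of unassigned robot is neglected:
\[
\Fair\bigl(\mathsf{asgn}\vee(\addr\wedge\mathsf{team}\wedge\X(\neg\mathsf{team}\U(\addr\wedge\mathsf{form})))\bigr).
\]
Here $\mathsf{asgn}$ is a common variable, $\mathsf{team}$ and $\mathsf{form}$ test the current message, and $\addr$ says that the message addresses the profile under consideration. Thus every unassigned profile is infinitely often sent an invitation and then, before the next invitation, a $\mathsf{form}$ message. By Theorem~\ref{thm:fair}, such assumptions can be handled in polynomial space.

Similar assumptions can cost more. Let $a$ and $b$ be events that depend on the profile. Assuming $\G\F a\to\G\F b$ for all profiles makes model checking \exptime-complete, and assuming $\G(a\to\F b)$ makes it co-\nexptime-hard. Openness also matters. The pattern $\G(a\to\X b)$ stays in \pspace for closed systems and is co-\nexptime-hard for open ones, because the environment can carry one bit per profile from each predicate to the next.

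\section{B\"uchi Graphs and Finite Semigroups}\label{sec:bck}

\subsection{B\"uchi Graphs}
A \emph{B\"uchi graph} is a finite directed graph with sets of initial and of accepting vertices. An \emph{accepting path} is an infinite path that starts at an initial vertex and visits accepting vertices infinitely often. A \emph{cycle at $q$} is a nonempty path from $q$ to $q$. It may repeat vertices.

A graph built from an input is \emph{described in polynomial space} if its vertices are strings of polynomial length, and if membership in its sets of vertices, edges, initial vertices and accepting vertices, as well as any labels, can be computed in polynomial space. By Savitch's theorem, reachability in such a graph is in \pspace. A subgraph defined by reachability tests and by quantification over strings of polynomial length is again described in polynomial space. Such definitions may therefore be nested a constant number of times.

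We use the tableau construction in the following form.

\begin{theorem}[\cite{VW94}]\label{thm:tableau}
For \ltl formulas $\varphi,\psi_1,\dots,\psi_r$ there is a B\"uchi graph, described in polynomial space, whose vertices assign truth values to the atoms and to the $\psi_j$. A word satisfies $\varphi$ iff it is spelled by an accepting path. On every accepting path, the $t$-th vertex gives each $\psi_j$ its truth value at position $t$ of the spelled word.
\end{theorem}

\subsection{Finite Semigroups}
The following facts are standard, see~\cite{PP04}. A finite semigroup $T$ has an exponent $N\geq1$ such that $s^N$ is idempotent for all $s\in T$. It has a least nonempty two-sided ideal $\Ker(T)$. If $a\in\Ker(T)$ is idempotent, then $aTa$ is a group with identity $a$, and hence
\begin{equation}\label{eq:ker}
(asa)^N=a\qquad\text{for all }s\in T.
\end{equation}
For idempotents $a,b$ we write $a\geq b$ if $ab=ba=b$. We write $\langle s,s'\rangle$ for the subsemigroup generated by $s$ and $s'$.

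From a B\"uchi automaton for $L\subseteq\Gamma^\omega$ one can compute a morphism $\eta$ from $\Gamma^+$ to a finite semigroup that \emph{saturates} $L$. This means that if $\eta(u_i)=\eta(v_i)$ for all $i$, then $u_0u_1\cdots\in L$ iff $v_0v_1\cdots\in L$. The sets $\eta(\Gamma^n)$ are the powers of $\eta(\Gamma)$ under the product of sets. So there is $p\geq 1$ such that $S=\eta(\Gamma^p)$ satisfies $SS=S$. This $S$ is the \emph{stable semigroup} of $\eta$. It does not change when $p$ is replaced by a multiple.

For $s_0,s_1,\ldots\in S$ we write $s_0s_1\cdots\in L$ if replacing each $s_i$ by a preimage gives a word of $L$. This does not depend on the preimages. It is also unaffected by multiplying out consecutive finite blocks, or by the reverse operation. We call these operations \emph{regrouping}.

\section{Open \rcp Systems}\label{sec:open}

A signature consists of finite sets of Boolean state variables $\mathcal V$, data variables $\mathrm D$ and common variables $\CV$, a finite set of channels containing the broadcast channel $\star$, and a finite set $K$ of identities. The signature is part of the input to all our problems. The set of profiles is $\Prof=2^{\CV}$. An \emph{observation} $m=(h,\pi)$ consists of a predicate $\pi\subseteq\Prof$ and a \emph{header} $h=(ch,\mathbf d,k)$, which gives the channel, the data and the sender. A \emph{computation} is an infinite sequence of pairs $(s_t,m_t)$ with $s_t\in2^{\mathcal V}$ and $m_t=(h_t,\pi_t)$.

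Agents are as in~\cite{AP21}. Agent $i$ has local variables $V_i$, a map $f_i:\CV\to V_i$, an initial condition $\theta_i$, send and receive guards $g_i^s,g_i^r$, and send and receive relations $\mathcal T_i^s,\mathcal T_i^r$. Conditions, guards and relations are Boolean formulas, possibly with quantifiers. Every agent is connected to $\star$ and has a receive transition for every broadcast. A \emph{system} $\Sys$ is a family of agents indexed by some $I\subseteq K$, with $\mathcal V=\biglus_{i\in I}V_i$. For a state $s$, we write $s^i$ for its restriction to $V_i$ and $c_i(s)=s^i\circ f_i$ for the profile of agent $i$.

\begin{definition}[Open and closed computations]\label{def:step}
Let $m=((ch,\mathbf d,k),\pi)$. We write $s\xrightarrow{m}\hat s$ if the following hold.
\begin{itemize}
\item If $k\in I$, then $\mathcal T^s_k(s^k,\hat s^k,\mathbf d,ch)$ holds and $\pi=\{c\mid g^s_k(s^k,ch,\mathbf d,c)\}$.
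\item Every $j\in I\setminus\{k\}$ satisfies one of:
\begin{enumerate}
\item[(a)] $g^r_j(s^j,ch)$, $c_j(s)\in\pi$ and $\mathcal T^r_j(s^j,\hat s^j,\mathbf d,ch)$;
\item[(b)] $\neg g^r_j(s^j,ch)$ and $s^j=\hat s^j$;
\item[(c)] $ch=\star$, $c_j(s)\notin\pi$ and $s^j=\hat s^j$.
\end{enumerate}
\end{itemize}
A computation is an \emph{open computation} of $\Sys$ if $s_0$ satisfies every $\theta_i$ and $s_t\xrightarrow{m_t}s_{t+1}$ for all $t$. It is \emph{closed} if, in addition, all its senders are in $I$.
\end{definition}

The closed computations are the system traces of~\cite{AP21}. As there, only infinite computations are considered. A \emph{context} for $\Sys$ is a family of agents with fresh local variables and identities in $K\setminus I$.

\begin{lemma}[Contexts]\label{lem:context}
The open computations of $\Sys$ are exactly the restrictions to $\mathcal V$ of the closed computations of $\Sys\cup\mathcal E$, where $\mathcal E$ ranges over all contexts.
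\end{lemma}
\begin{proof}
The requirements of Def.~\ref{def:step} for $\Sys$ are among those for $\Sys\cup\mathcal E$. This gives one inclusion.

For the other, give each $k\in K\setminus I$ an agent with one variable $b_c$ per profile and with send guard $\bigvee_c(b_c\wedge\CV=c)$. Its initial condition and send relation are $\true$, it is connected only to $\star$, and its receive relation keeps its state. Such an agent blocks no message. It can choose the stored predicate freely at the start and whenever it sends. Given an open computation, let it always store the predicate of its next message, if there is one.
\end{proof}

Identities outside $I$ that a specification does not mention are interchangeable. Hence one spare identity in $K$ accounts for contexts with any number of agents.

\section{\textsc{FLTOL}: An extension of \textsc{LTOL}}\label{sec:logic}

We recall \ltol, using the normal form for descriptors from~\cite{AP21}. A \emph{header atom} tests the channel, the sender or a data variable. Let $B$ be a Boolean combination of header atoms and common variables. An observation $(h,\pi)$ satisfies $\exis B$ if some $c\in\pi$ satisfies $B$ under $h$, and $\all B$ means $\neg\exis\neg B$. A \emph{descriptor} $O$ is a Boolean combination of header atoms and such quantified expressions.

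The logic \ltol is \ltl over $\mathcal V$ with the next operator replaced by $\nxt O\varphi$ and $[O]\varphi$. These mean $O\wedge\X\varphi$ and $O\to\X\varphi$, where $O$ is evaluated on the current observation. Conversely, $\X\varphi$ is $\nxt{\true}\varphi$ and $O$ is $\nxt O\true$. We may therefore treat \ltol as \ltl whose atoms are the state variables, the header atoms and the expressions $\exis B$.

\begin{definition}[\fltol]
Formulas $\varphi$ of \fltol are built with the constructs of \ltol, negation, and $\Fair(\xi)$, where $\xi$ is a \emph{profile formula}:
\[
\xi::=\varphi\mid cv\mid\neg cv\mid\addr\mid\neg\addr\mid\xi\vee\xi\mid\xi\wedge\xi\mid\X\xi\mid\xi\U\xi .
\]
The first five cases are the \emph{leaves} of $\xi$. A profile formula is evaluated on a computation, at a time $t$ and a profile $c$. The leaf $\varphi$ holds if $\varphi$ holds at $t$, the leaf $cv$ holds if $c$ makes $cv$ true, and $\addr$ holds if $c\in\pi_t$. The connectives have their usual meaning and keep $c$ fixed. Finally, $\Fair(\xi)$ holds if for every $c\in\Prof$ there are infinitely many $t$ such that $\xi$ holds at $(t,c)$.
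\end{definition}

The truth of $\Fair(\xi)$ does not depend on the time of evaluation. For a profile $c$, let $\xi[c]$ be obtained from $\xi$ by evaluating the leaves $cv,\neg cv$ in $c$ and replacing $\addr$ by $\exis(\CV=c)$. It has polynomial size, and it holds at $t$ iff $\xi$ holds at $(t,c)$.

\begin{lemma}[Succinctness]
An \ltol formula equivalent to $\Fair(\addr)$ has at least $2^{|\CV|}$ distinct atoms $\exis B$.
\end{lemma}
\begin{proof}
Fix a state and a header $h$. The constant computation with predicate $\Prof$ satisfies $\Fair(\addr)$, and the one with predicate $\Prof\setminus\{c\}$ does not. Some atom $\exis B$ must distinguish them, so $c$ is the only profile that satisfies $B$ under $h$. Different profiles thus need different atoms.
\end{proof}

\subsection{Satisfiability and Model Checking for \fltol}

Satisfiability asks whether some computation satisfies a given formula at time $0$. \emph{Closed} and \emph{open model checking} ask whether all closed, respectively all open, computations of a given system do so.

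\begin{theorem}\label{thm:fair}
Satisfiability, closed model checking and open model checking for \fltol are \pspace-complete. The input consists of the signature, the formula and, for model checking, the symbolic system.
\end{theorem}

The proof uses a graph whose vertices stand for intervals of predicates. We use the same graph in Sect.~\ref{sec:patterns}.

\begin{proposition}[Interval graph]\label{prop:interval}
Let $\varphi,\psi_1,\dots,\psi_r$ be \ltol formulas. Let $\mathcal C$ be the set of all computations, of the closed computations of $\Sys$, or of its open computations. There is a B\"uchi graph, described in polynomial space, in which each vertex $q$ has a state, a header, a vector $\mathbf b_q\in\{0,1\}^r$, and sets $\pi_q^-\subseteq\pi_q^+\subseteq\Prof$ with membership in \pspace, such that the following hold.

Say that a computation \emph{fits} a path $q_0q_1\cdots$ if, for every $t$, it has the state and header of $q_t$ at time $t$ and $\pi^-_{q_t}\subseteq\pi_t\subseteq\pi^+_{q_t}$.
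\begin{enumerate}
\item A computation belongs to $\mathcal C$ and satisfies $\varphi$ iff it fits some accepting path.
\item Whenever a computation fits an accepting path, $\mathbf b_{q_t}$ lists the truth values of the $\psi_j$ at time $t$.
\item In the closed case, $\pi_q^-=\pi_q^+$ for all $q$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider first the open case. Let $\exis B_1,\dots,\exis B_\ell$ be the quantified atoms of the formulas, and take the graph of Theorem~\ref{thm:tableau}. We use tuples $q=(\nu,s,h,W,\hat s)$, where $\nu$ is a tableau vertex and $W\subseteq\Prof$. If the sender of $h$ is in $I$, then $W$ is the set defined by its send guard and is not stored. Otherwise $W$ is a list of at most $\ell+|I|$ profiles. The tuple is a vertex if
\begin{equation}\label{eq:vertex}
s\xrightarrow{(h,W)}\hat s\quad\text{and $\nu$ gives all atoms their values in }(s,(h,W)).
\end{equation}
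Its state is $s$, its header is $h$, and $\mathbf b_q$ is read from $\nu$. An edge follows a tableau edge and leads to a vertex with state $\hat s$. A vertex is initial if $\nu$ and $s$ are initial, and accepting if $\nu$ is accepting.

Put $\pi_q^-=W$. If the sender is in $I$, put $\pi_q^+=W$. Otherwise, obtain $\pi_q^+$ from $\Prof$ by removing
\begin{itemize}
\item the profiles that satisfy, under $h$, some $B_j$ for which $\nu$ makes $\exis B_j$ false;
\item the profiles $c_i(s)$, $i\in I$, that are not in $W$.
\end{itemize}
By~\eqref{eq:vertex}, no member of $W$ is removed. All these tests take polynomial space, since we can enumerate profiles.

Every $\pi$ between $\pi_q^-$ and $\pi_q^+$ gives each $\exis B_j$ the same value as $W$, and contains the same profiles $c_i(s)$. So~\eqref{eq:vertex} remains true with $\pi$ in place of $W$. Together with Theorem~\ref{thm:tableau}, this proves (2) and the ``if'' part of (1).

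Conversely, take an open computation that satisfies $\varphi$, and an accepting tableau path for it. At a time $t$ with sender outside $I$, let $W$ consist of one witness in $\pi_t$ for each true atom $\exis B_j$, and of those $c_i(s_t)$ that lie in $\pi_t$. Then~\eqref{eq:vertex} holds and no member of $\pi_t$ is removed. This gives an accepting path that the computation fits.

For the closed case, keep only the vertices with sender in $I$. For the set of all computations, take $I=\emptyset$ and drop the initial condition and the step requirement on states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Hardness follows from \ltl satisfiability~\cite{SC85}. Use data variables as propositions and, for model checking, a single agent that can always send any data. For membership, as \fltol is closed under negation, it suffices to decide whether a set $\mathcal C$ as in Proposition~\ref{prop:interval} contains a model of $\varphi$.

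We first remove nesting. Guess a truth value for each subformula $\Fair(\xi)$. Let $\varphi^\circ$ and $\xi^\circ$ result from replacing the maximal $\Fair$-subformulas of $\varphi$ and $\xi$ by the guessed constants. Require $\varphi^\circ$, require $\Fair(\xi^\circ)$ for each positive guess, and require $\neg\Fair(\xi^\circ)$ for each negative guess. By induction from the innermost subformulas, the last two groups of requirements hold on a computation iff all guesses are correct for it. For each negative guess, also guess a profile $c$ and replace the requirement by the \ltol formula $\F\G\neg\xi^\circ[c]$. We are left with
\[
\varphi_0\wedge\Fair(\xi_1)\wedge\dots\wedge\Fair(\xi_n),
\]
of polynomial size, where $\Fair$ occurs neither in $\varphi_0$ nor in any $\xi_j$.

Take the interval graph for $\varphi_0$ and the \ltol leaves of the $\xi_j$. A \emph{$c$-marking} of a cycle assigns a bit to each of its positions, not counting the final return. At a vertex $q$ the bit must be $1$ if $c\in\pi^-_q$, and $0$ if $c\notin\pi_q^+$. Reading the bit as $\addr$, we get values for all leaves at each position. The marked cycle \emph{fulfils} $\xi_j$ if $\xi_j$ holds at some position of this finite word, where $\X$ and $\U$ must find their witnesses inside the word. Negation occurs only in leaves. Hence, by induction, $\xi_j$ holds at a position of an infinite word iff it holds there in some finite prefix.

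We claim that a model exists iff some reachable accepting vertex $q$ lies on a cycle and has, for every pair $(j,c)$, a $c$-marked cycle at $q$ that fulfils $\xi_j$.

Given a model, take an accepting path that it fits, and an accepting vertex $q$ that recurs on the path. For each $(j,c)$, the formula $\xi_j$ holds for $c$ at some time after the first visit to $q$. The segment from that visit to a sufficiently late visit is the required cycle.

Conversely, go to $q$ and repeat forever the concatenation of the given cycles. On the cycle for $(j,c)$, use at a vertex $q'$ the predicate $\pi_{q'}^-\cup\{c\}$ if the bit is $1$. Everywhere else use $\pi_{q'}^-$. The resulting computation fits an accepting path, so by Proposition~\ref{prop:interval} it is a model in $\mathcal C$.

To test the claim, enumerate $q$, $j$ and $c$, and guess the marked cycle one position at a time. From a guessed position on, keep the set of subformulas of $\xi_j$ that are still required, and unfold it at each step in the usual way. The set must be empty when the cycle ends. This takes nondeterministic polynomial space, and Savitch's theorem completes the proof.
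\end{proof}

\section{Receiver Patterns}\label{sec:patterns}

We now replace ``infinitely often'' by an arbitrary $\omega$-regular requirement.

\begin{definition}[Patterns and probes]
A \emph{pattern} is a nonempty $\omega$-regular language $L\subseteq\Gamma^\omega$. A \emph{probe} $\tau$ consists of \ltol formulas $\psi_1,\dots,\psi_r$ and a Boolean circuit computing a function $\Prof\times\{0,1\}\times\{0,1\}^r\to\Gamma$, also written $\tau$. Given a computation, let $\mathbf b_t$ list the truth values of the $\psi_j$ at time $t$. The computation satisfies $\forall L(\tau)$ if for every $c\in\Prof$ the word with $t$-th letter $\tau(c,[c\in\pi_t],\mathbf b_t)$ belongs to $L$.
\end{definition}

For a fixed pattern $L$, the problem $\Sat(L)$ asks, given $\tau$ and an \ltol formula $\varphi$, whether some computation satisfies $\forall L(\tau)\wedge\varphi$. The problems $\Closed(L)$ and $\Open(L)$ ask the same about the closed and the open computations of a given system. Model checking $\forall L(\tau)\to\varphi$ is the complement of these two problems, applied to $\neg\varphi$.

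\begin{definition}[Type of a pattern]\label{def:type}
Let $S$ be the stable semigroup of a morphism saturating $L$. In the following conditions, $e,f,g$ range over the idempotents of $S$, and $x$ ranges over $Se$.
\begin{itemize}
\item[(S)] \emph{Splicing.} For all $u_0,u_1\in eSf$, $v_0,v_1\in fSg$ and $w\in gSg$:
\[
xu_0v_0w^\omega\in L\ \text{ and }\ xu_1v_1w^\omega\in L\quad\text{imply}\quad xu_0v_1w^\omega\in L.
\]
\item[(M)] \emph{Merging.} For all $u_0,u_1\in eSg$ and $w_0,w_1\in gSg$:
\[
xu_0w_0^\omega\in L\ \text{ and }\ xu_1w_1^\omega\in L\quad\text{imply}\quad xu_0(w_0w_1w)^\omega\in L\ \text{ for some }w\in\langle w_0,w_1\rangle.
\]
\item[(C)] \emph{Convexity.} For all $y\in S$ and all idempotents $a_0\geq a_1\geq a_2$:
\[
ya_0^\omega\in L\ \text{ and }\ ya_2^\omega\in L\quad\text{imply}\quad ya_1^\omega\in L.
\]
\end{itemize}
The pattern has \emph{type I} if all three conditions hold, \emph{type II} if only (C) fails, and \emph{type III} if (S) or (M) fails.
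\end{definition}

\begin{remark}
The conditions are finite checks, so the type is computable from a B\"uchi automaton for $L$. It does not depend on the morphism. Indeed, two saturating morphisms both factor through their product, so it suffices to compare stable semigroups related by a surjective morphism that respects membership in $L$. Instances of the conditions project along it. They also lift: an idempotent lifts to the $N$-th power of any preimage, elements of $Se$ and $eSf$ lift after multiplication by the lifted idempotents, and a chain lifts by taking $a_{i+1}'=(a_i'sa_i')^N$ for a preimage $s$ of $a_{i+1}$.
\end{remark}

For open systems we need a second pattern, over the alphabet $\Gamma\times\Gamma$:
\[
L^\diamond=\{(\gamma_0,\gamma'_0)(\gamma_1,\gamma'_1)\cdots\mid \delta_0\delta_1\cdots\in L\text{ for some choice of }\delta_t\in\{\gamma_t,\gamma'_t\}\}.
\]
It is nonempty, and a B\"uchi automaton for it guesses the choices and runs an automaton for $L$.

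\subsection{Satisfiability and Model Checking under a Pattern}

\begin{theorem}[Trichotomy]\label{thm:main}
Let $L$ be a fixed pattern. The problem $\Closed(L)$ is
\begin{itemize}
\item \pspace-complete if $L$ has type I;
\item \exptime-complete if $L$ has type II;
\item \nexptime-hard and in \expspace if $L$ has type III.
\end{itemize}
The same holds for $\Open(L)$ and $\Sat(L)$, with the type of $L^\diamond$ in place of the type of $L$.
\end{theorem}

We reduce all three problems to one problem on graphs. A \emph{labelled graph} is a B\"uchi graph with a nonempty set of \emph{coordinates}, which are bit strings of polynomial length, and a letter $\lambda(q,c)$ for each vertex $q$ and coordinate $c$. A path $q_0q_1\cdots$ is \emph{$L$-good} if it is accepting and $\lambda(q_0,c)\lambda(q_1,c)\cdots\in L$ for every $c$.

\begin{proof}
Propositions~\ref{prop:upper} and~\ref{prop:lower} below give the stated bounds for the existence of a good path. We give reductions in both directions.

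For the upper bounds, take the interval graph for $\varphi$ and the formulas of $\tau$, with the profiles as coordinates. Put $\lambda^{\pm}(q,c)=\tau(c,[c\in\pi_q^{\pm}],\mathbf b_q)$. In the closed case each accepting path is fitted by exactly one computation. It satisfies $\forall L(\tau)$ iff the path is $L$-good for the labelling $\lambda^-$.

In the other two cases use the labelling $(\lambda^-,\lambda^+)$. To choose a predicate between $\pi_q^-$ and $\pi_q^+$ is to choose, independently for each $c$, one of the bits $[c\in\pi_q^-]$ and $[c\in\pi_q^+]$. By Proposition~\ref{prop:interval}(2), these choices do not affect the values of the $\psi_j$. Hence an accepting path is fitted by a model of $\forall L(\tau)$ iff it is $L^\diamond$-good.

For the lower bounds, let a labelled graph be given by circuits. Let profiles encode coordinates, with surplus codes standing for some fixed coordinate. Let the data variables hold a vertex, together with the gate values of the circuits that define the B\"uchi graph. The edge circuit reads the current and the next vertex. An \ltol formula $\varphi$ of polynomial size states that the gate values are correct, that the vertices form an accepting path, and that all messages have sender $k$. The formulas of the probe read the bits of the current vertex.

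If the labels are in $\Gamma$, let the probe output $\lambda(q,c)$. Take the system whose only agent is $k$ and can always send any data. This instance of $\Closed(L)$ is positive iff there is an $L$-good path.

If the labels are in $\Gamma\times\Gamma$, let the probe output the first or the second component of $\lambda(q,c)$ according to whether $c$ is addressed. As $\varphi$ does not constrain predicates, this instance of $\Sat(L)$ is positive iff there is an $L^\diamond$-good path. For $\Open(L)$, add a system with one agent, different from $k$, that is connected only to $\star$ and never changes its state.
\end{proof}

\begin{corollary}[Limit of polynomial space]
Assume that \pspace differs from \exptime, and fix a pattern $L$. Closed model checking of specifications $\forall L(\tau)\to\varphi$ is in \pspace iff $L$ has type I. Open model checking of these specifications is in \pspace iff $L^\diamond$ has type I.
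\end{corollary}

Both remaining propositions use the following consequence of splicing.

\begin{lemma}[Loop deletion]\label{lem:delete}
Assume (S). Let $g$ be idempotent, $y\in Sg$ and $v,w\in gSg$. If $yvw^\omega\in L$, then $yw^\omega\in L$.
\end{lemma}
\begin{proof}
Apply (S) with $e=f=g$, $x=y$, $(u_0,v_0)=(g,v)$ and $(u_1,v_1)=(v,g)$.
\end{proof}

\subsection{Upper Bounds}

\begin{proposition}[Finding good paths]\label{prop:upper}
Fix a pattern $L$. For labelled graphs described in polynomial space, the existence of an $L$-good path is decidable in \expspace. It is decidable in \exptime if (S) and (M) hold, and in \pspace if (C) holds as well.
\end{proposition}
\begin{proof}
For the first bound, test on the fly the emptiness of the product of the graph with one B\"uchi automaton for $L$ per coordinate. From now on assume (S) and (M). Let $\eta,p,S$ be as in Sect.~\ref{sec:bck}, and let $N$ be an exponent for $S$.

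\smallskip\noindent{\bf Step 1: inserting idempotents.}
Every $s\in S$ can be written as $\alpha(s)\beta(s)$, with $\alpha(s)\in S\varepsilon(s)$ and $\beta(s)\in\varepsilon(s)S$ for some idempotent $\varepsilon(s)$. To see this, use $SS=S$ to write $s$ as a product of $|S|+2$ elements. Two of the first $|S|+1$ prefix products coincide. So $s=ab$ and $a=aw$ for some $a,b,w\in S$. Take $\varepsilon(s)=w^N$, $\alpha(s)=a$ and $\beta(s)=w^Nb$.

Replace the graph by the graph whose vertices are its paths of $p$ vertices, called blocks. Two blocks are joined if they can be concatenated. A block is initial if its first vertex is, and accepting if it contains an accepting vertex. Let $E$ be the set of edges of the new graph, and let $s_c(r)\in S$ be the image under $\eta$ of the labels of block $r$ in coordinate $c$. Put $e_c(r)=\varepsilon(s_c(r))$.

Give an edge from $r$ to $r'$ the \emph{value} $\beta(s_c(r))\alpha(s_c(r'))$ in coordinate $c$. The value $[Y]_c$ of a finite path $Y$ from $r$ to $r'$ is the product of the values of its edges, or $e_c(r)$ if $Y$ is empty. It lies in $e_c(r)Se_c(r')$.

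The good paths form an $\omega$-regular set. So if there is one, there is one of the form $YZ^\omega$, where $Y$ is a nonempty path from an initial block $q_0$ to an accepting block $q$, and $Z$ is a cycle at $q$. We enumerate the pairs $(q_0,q)$ and fix one. Write $x_c=\alpha(s_c(q_0))$, $e_c=e_c(q_0)$ and $g_c=e_c(q)$. By regrouping, $YZ^\omega$ is good iff
\[
x_c[Y]_c[Z]_c^\omega\in L\qquad\text{for all }c.
\]
We call such a path a \emph{good lasso}.

\smallskip\noindent{\bf Step 2: the edges that can recur.}
A cycle $Z$ at a block $r$ is \emph{$c$-viable} if $x_cu[Z]_c^\omega\in L$ for some $u\in e_cSe_c(r)$. The element $u$ need not be the value of a path. Powers and rotations of a $c$-viable cycle are $c$-viable. For $D\subseteq E$, a nonempty path is \emph{$c$-recurrent in $D$} if it is a factor of a $c$-viable cycle with all edges in $D$. By rotation we may take it to be a prefix, or a suffix, of that cycle. We claim:
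\begin{equation}\label{eq:concat}
\text{if all edges of a nonempty path are $c$-recurrent in $D$, then so is the path.}
\end{equation}
Let $Y_0$ end at $r$ and $Y_1$ start at $r$, both $c$-recurrent in $D$. Take $c$-viable cycles $Z_0,Z_1$ at $r$ in $D$ such that $Z_0$ ends with $Y_0$ and $Z_1$ starts with $Y_1$. By (M), the cycle $Z_0Z_1Z$ is $c$-viable for some concatenation $Z$ of copies of $Z_0$ and $Z_1$. It lies in $D$ and contains $Y_0Y_1$. Induction on the length gives~\eqref{eq:concat}.

Define $\Phi(D)\subseteq D$ in two stages. First keep the edges that are $c$-recurrent in $D$ for every $c$. Among these, keep those that lie on a cycle at $q$ made of kept edges. The operator $\Phi$ is monotone, so iterating it from $E$ reaches its greatest fixed point $D^*$. If $YZ^\omega$ is a good lasso, then the edge set of $Z$ is a fixed point, so $Z$ lies in $D^*$. Thus we reject the pair $(q_0,q)$ if $D^*$ is empty. In Steps 3--5 assume that it is not.

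\smallskip\noindent{\bf Step 3: a best cycle.}
Let $T_c\subseteq g_cSg_c$ be the semigroup of values in coordinate $c$ of the cycles at $q$ in $D^*$. We claim that for $u\in e_cSg_c$, $w_0\in T_c$ and $z\in\Ker(T_c)$,
\begin{equation}\label{eq:best}
x_cuw_0^\omega\in L\quad\text{implies}\quad x_cuz^\omega\in L.
\end{equation}
Take a cycle at $q$ in $D^*$ with value $z$. By~\eqref{eq:concat} it is a prefix of a $c$-viable cycle in $D^*$. The value $w_1$ of the latter is in $\Ker(T_c)$, because this is an ideal. By (M), we have $x_cu(w_0w_1w)^\omega\in L$ for some $w\in T_c$.

The elements $a=(w_0w_1w)^N$ and $b=z^N$ are idempotents of $\Ker(T_c)$. By~\eqref{eq:ker}, $(aba)^N=a$ and $(bab)^N=b$. Hence each of the sequences
\[
a^\omega,\qquad(aba)^\omega,\qquad a(ba)^\omega,\qquad a(bab)^\omega,\qquad ab^\omega
\]
is obtained from the previous one by regrouping. So $x_cuab^\omega\in L$. Lemma~\ref{lem:delete} deletes $a$, which proves~\eqref{eq:best}.

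Let $z_c$ be the first element of $\Ker(T_c)$ in a fixed ordering of $S$. Then a good lasso exists iff some nonempty path $Y$ from $q_0$ to $q$ satisfies
\begin{equation}\label{eq:prefix}
x_c[Y]_cz_c^\omega\in L\qquad\text{for all }c.
\end{equation}
Necessity follows from~\eqref{eq:best}. For sufficiency, choose for each $c$ a cycle at $q$ in $D^*$ with value $z_c$ in coordinate $c$. Let $Z$ be the concatenation of all these cycles. Then $[Z]_c\in\Ker(T_c)$ for every $c$. Applying~\eqref{eq:best} with $w_0=z_c$ and $z=[Z]_c$ shows that $YZ^\omega$ is good.

\smallskip\noindent{\bf Step 4: the prefix needs no memory.}
An edge $d$ from $r$ to $r'$ is \emph{$c$-usable} if $x_cu[d]_cvz_c^\omega\in L$ for some $u\in e_cSe_c(r)$ and $v\in e_c(r')Sg_c$. We claim that a nonempty path $Y$ from $q_0$ to $q$ satisfies~\eqref{eq:prefix} iff each of its edges is $c$-usable for all $c$.

For necessity, take for $u$ and $v$ the values of the parts of $Y$ before and after the edge. For sufficiency, fix $c$. We show that for every prefix $Y'$ of $Y$, ending at $r$ say, there is $v'\in e_c(r)Sg_c$ with $x_c[Y']_cv'z_c^\omega\in L$. For the empty prefix, take $v'=u[d]_cv$ from the usability of the first edge. Now suppose that $v'$ works for $Y'$, and let $u,v$ witness the usability of the next edge $d$. Apply (S) with $f=e_c(r)$ to the pairs $([Y']_c,v')$ and $(u,[d]_cv)$. It gives $x_c[Y'd]_cvz_c^\omega\in L$, as required. At the end we have $x_c[Y]_cv'z_c^\omega\in L$ with $v'\in g_cSg_c$, and Lemma~\ref{lem:delete} deletes $v'$.

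\smallskip\noindent{\bf Step 5: under (C), one iteration suffices.}
Assume (C), and put $D=\Phi(E)$, so that $D\supseteq D^*\neq\emptyset$. We show that $D=D^*$. Each edge of $D$ lies on a cycle at $q$ in $D$. So it is enough to show, for any $d\in D$ and any $c$, that $d$ is $c$-recurrent in $D$.

Some edge of $D^*$ leaves $q$, and so there is a $c$-viable cycle $Z_0$ at $q$ in $D^*$. After taking a power, $a_0=[Z_0]_c$ is idempotent. We have $ya_0^\omega\in L$ for some $y=x_cu$ with $u\in e_cSg_c$. Let $Z$ be a cycle at $q$ in $D$ through $d$, and put $Z_1=(Z_0ZZ_0)^N$. Its value $a_1$ is an idempotent with $a_0\geq a_1$.

All edges of $Z_1$ are $c$-recurrent in $E$. By~\eqref{eq:concat}, $Z_1$ is a prefix of a $c$-viable cycle in $E$, whose value $w_1$ satisfies $w_1=a_1w_1$. By (M), $y(a_0w_1w)^\omega\in L$ for some $w$. Note that $a_0w_1=a_1w_1$. Put $a_2=(a_1w_1wa_1)^N$. Then $a_1\geq a_2$, and $ya_2^\omega\in L$ by regrouping. Now (C) gives $ya_1^\omega\in L$. Thus $Z_1$ is a $c$-viable cycle in $D$ that contains $d$.

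\smallskip\noindent{\bf Step 6: the algorithms.}
For each pair $(q_0,q)$ we check that $D^*$ is nonempty, and that a nonempty path leads from $q_0$ to $q$ along edges that are $c$-usable for all $c$. Steps 1--4 show that this is correct.

Fix $D$, $c$ and an edge $d$. The values of the cycles in $D$ that start with $d$ are found by reachability in the product of $D$ with the fixed semigroup $S$. Whether $yw^\omega\in L$ is read from a fixed table. This decides $c$-recurrence in $D$. Applied to $D^*$, it also gives $T_c$ and $z_c$, and hence decides $c$-usability. There are exponentially many blocks, coordinates and iterations of $\Phi$, so the total time is exponential.

If (C) holds, Step 5 shows that $D^*$ is nonempty iff $\Phi(\Phi(E))=\Phi(E)\neq\emptyset$, and that $D^*=\Phi(E)$ in this case. The whole test is then a nesting, of constant depth, of reachability tests and of quantifiers over blocks and coordinates. We recompute $z_c$ each time it is needed. This takes polynomial space.
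\end{proof}

\subsection{Lower Bounds}

We use two known facts. Alternating polynomial space equals \exptime~\cite{CKS81}. Succinct 3SAT is \nexptime-complete~\cite{PY86}. Its input is a circuit that maps the binary index of a clause to its three literals, with variables also indexed in binary.

\begin{proposition}[Hardness of good paths]\label{prop:lower}
Fix a pattern $L$. For labelled graphs given by circuits, the existence of an $L$-good path is \pspace-hard. It is \exptime-hard if $L$ has type II, and \nexptime-hard if $L$ has type III.
\end{proposition}
\begin{proof}
As $L$ is nonempty, it contains an ultimately periodic word. Take the configuration graph of a polynomial-space machine, with loops at its accepting configurations. Form its product with a fixed lasso that spells this word in a single coordinate. A good path exists iff the machine accepts. This gives \pspace-hardness.

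In the other reductions we label vertices by elements of $S$. To obtain labels in $\Gamma$, fix a preimage in $\Gamma^p$ of each element, and replace every vertex by a chain of $p$ vertices. Edges and labels will be computable in polynomial time, and hence by circuits constructed in polynomial time.

\smallskip\noindent{\bf Type II.}
Let $y$ and $a_0\geq a_1\geq a_2$ violate (C). Replacing $y$ by $ya_0$ keeps the violation, so assume $y\in Sa_0$. By Lemma~\ref{lem:delete},
\begin{equation}\label{eq:bad}
yva_1^\omega\notin L\qquad\text{for all }v\in a_0Sa_0.
\end{equation}
Take an alternating polynomial-space machine all of whose branches halt, and in which each non-halting configuration $\kappa$ has two successors. For $\sigma\in\{0,1\}$, let $R(\kappa,\sigma)$ consist of both successors if $\kappa$ is existential, and of successor number $\sigma$ if $\kappa$ is universal. The machine accepts iff some set $X$ of non-rejecting configurations contains the initial configuration and meets $R(\kappa,\sigma)$ for every non-halting $\kappa\in X$ and every $\sigma$.

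The graph is complete, with loops, on the non-rejecting configurations. An extra initial vertex, labelled $y$ in all coordinates, has edges to all of them. The only accepting vertex is the initial configuration. The coordinates are the pairs $(\kappa,\sigma)$ with $\kappa$ non-halting. In coordinate $(\kappa,\sigma)$, a configuration has label $a_2$ if it is in $R(\kappa,\sigma)$. Otherwise it has label $a_1$ if it is $\kappa$, and $a_0$ if it is not.

Given $X$, cycle through $X$ forever. A product of elements of the chain is its least factor, and $a_1$ never occurs without $a_2$. So each coordinate regroups to $ya_0^\omega$ or $ya_2^\omega$, and the path is good. Conversely, let $X$ be the set of vertices that recur on a good path. If a non-halting $\kappa\in X$ had $R(\kappa,\sigma)\cap X=\emptyset$, then coordinate $(\kappa,\sigma)$ would contain $a_1$ infinitely often and $a_2$ finitely often. This contradicts~\eqref{eq:bad}.

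\smallskip\noindent{\bf Type III.}
We first describe a graph that depends on idempotents $e,f,g$ and on elements $x\in Se$, $u_0,u_1\in eSf$, $v_0,v_1\in fSg$ and $w\in gSg$. Given an instance of Succinct 3SAT, it has the following layers, in order:
\begin{itemize}
\item a start vertex, which is the only initial vertex;
\item for each variable $i$, a layer with two vertices $(i,0)$ and $(i,1)$;
\item for each clause $j$, a layer with vertices $(j,b_1,b_2,b_3)$, where the bits are values claimed for the variables of its three literals and make at least one literal true;
\item an end vertex.
\end{itemize}
Every vertex has edges to all vertices of the next layer. The end vertex has edges to all vertices of a \emph{return layer}, chosen below. All vertices are accepting.

The coordinates are the triples $(j,k,\sigma)$, where $j$ is a clause, $k\in\{1,2,3\}$ and $\sigma\in\{0,1\}$. Let $i$ be the variable of the $k$-th literal of $j$. The labels in this coordinate are as follows, where $\oplus$ is addition modulo $2$:
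\[
\begin{array}{c|c|c|c|c|c|c}
\text{start}&\text{before layer }i&(i,b)&\text{between}&(j,b_1,b_2,b_3)&\text{after layer }j&\text{end}\\\hline
x&e&u_{b\oplus\sigma}&f&v_{b_k\oplus\sigma}&g&w
\end{array}
\]
A \emph{selection} picks one vertex in each variable layer and each clause layer. It is \emph{consistent} if all claimed values agree with the selected values of the variables. A consistent selection exists iff the instance is satisfiable. For a consistent selection, in every coordinate, the products over the variable layers and over the clause layers are either $(u_0,v_0)$ or $(u_1,v_1)$. For an inconsistent one they are $(u_0,v_1)$ in some coordinate: take $j,k$ with $b\neq b_k$, and take $\sigma=b$.

\smallskip
\emph{Case 1: (S) fails.} Use the elements of a violation, and let the end vertex return to itself. A consistent selection gives $xu_0v_0w^\omega$ or $xu_1v_1w^\omega$ in each coordinate, and these are in $L$. An inconsistent one gives $xu_0v_1w^\omega\notin L$ in some coordinate. So a good path exists iff the instance is satisfiable.

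\smallskip
Otherwise (S) holds, and some $e,g,x,u_0,u_1,w_0,w_1$ violate (M). Put $y=xu_0$ and $T=\langle w_0,w_1\rangle$. Call $s\in T$ \emph{live} if $y(ss')^\omega\in L$ for some $s'\in T$. We claim:
\begin{equation}\label{eq:live}
\text{if $ys_1s_2\cdots\in L$ with all $s_n\in T\cup\{g\}$, then every $s\in T$ that occurs infinitely often is live.}
\end{equation}
Dropping the factors $g$ that are not in $T$ is a regrouping, so assume that all $s_n$ are in $T$. Take every second occurrence of $s$. Colour each pair of these occurrences by the product of the terms strictly between them, which is in $T$. By Ramsey's theorem there is an infinite set of occurrences all of whose pairs have the same colour $s'$. The sequence then regroups to $yv(ss')^\omega$ with $v\in gSg$. Lemma~\ref{lem:delete} deletes $v$, which proves~\eqref{eq:live}.

\smallskip
\emph{Case 2: $w_1$ is not live.} Keep $e,g,x,u_0,u_1$, and put $f=w=g$ and $(v_0,v_1)=(w_0,w_1)$. Return to the first clause layer. Following a consistent selection forever gives $xu_0w_0^\omega$ or $xu_1w_1^\omega$ in each coordinate, so this path is good.

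Now let the instance be unsatisfiable. On any infinite path from the start vertex, some choice of clause vertices is made in infinitely many rounds. It is inconsistent with the choice in the variable layers. So some coordinate regroups to $y$ followed by a sequence over $\{w_0,w_1\}$ with infinitely many $w_1$. By~\eqref{eq:live}, the path is not good.

\smallskip
\emph{Case 3: $w_1$ is live.} Choose $s'\in T$ with $y(w_1s')^\omega\in L$. Build the graph with start label $y$, with $e=f=w=g$, with $(w_0,g)$ in place of $(u_0,u_1)$, and with $(v_0,v_1)=(g,w_1s')$. Return to the first variable layer. Repeating a consistent selection gives $yw_0^\omega$ or $y(w_1s')^\omega$ in each coordinate, so this path is good.

If the instance is unsatisfiable, then every infinite path repeats some inconsistent selection infinitely often. Some coordinate then regroups to $y$ followed by a sequence over $T\cup\{g\}$ with infinitely many $w_0w_1s'$. This element is not live, by the violation of (M). By~\eqref{eq:live}, the path is not good.
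\end{proof}

\section{Common Specification Patterns}\label{sec:exp}

We return to the patterns of Sect.~\ref{sec:overview} and add a few others, all over $\Gamma=2^{\{a,b\}}$.
\[
\begin{array}{c|l|c|c}
&\text{pattern }L&\text{type of }L&\text{type of }L^\diamond\\\hline
1&\G a,\quad\G\F a,\quad\F\G a&\mathrm{I}&\mathrm{I}\\
2&\F\G\neg a\wedge(\F a\to\G\F b)&\mathrm{I}&\mathrm{I}\\
3&\G\F a\to\G\F b&\mathrm{II}&\mathrm{II}\\
4&\G(a\to\X b)&\mathrm{I}&\mathrm{III}\\
5&\F a,\quad\G(a\to\F b),\quad\F\G a\vee\F\G b&\mathrm{III}&\mathrm{III}
\end{array}
\]
In the factory, row 2 can state that each profile is warned only finitely often, and that a profile that was ever warned is inspected again and again. A direct algorithm would remember the set of warned profiles, which takes exponential space. Proposition~\ref{prop:upper} avoids this.

We verify the table. Taking an inverse image under a letter-to-letter map preserves each of (S), (M) and (C), because it replaces $S$ by a subsemigroup. As $L$ is the inverse image of $L^\diamond$ under $\gamma\mapsto(\gamma,\gamma)$, the type of $L^\diamond$ is at least that of $L$.

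For rows 1--3, map a word to its set of letters, with union as the product. For fixed $w$, the elements $y$ with $yw^\omega\in L$ are the nonempty subsets of some set of letters, possibly the empty set. This gives (S). The premises of (M) give $xu_0(w_0\cup w_1)^\omega\in L$ for each of these patterns, so (M) holds. In (C) we have $a_0\subseteq a_1\subseteq a_2$. For rows 1 and 2, the set $a_1$ has any letter required of it because $a_0$ does, and has no forbidden letter because $a_2$ has none. For row 3, the chain $\{\emptyset\}$, $\{\emptyset,\{a\}\}$, $\{\emptyset,\{a\},\{b\}\}$ violates (C).

In these rows $L^\diamond$ is also an inverse image of $L$. In row 1, a pair gets $a$ if one of its letters contains $a$. In rows 2 and 3 it gets $a$ if both do. It gets $b$ in row 2 if one of its letters is $\{b\}$, and in row 3 if one of its letters contains $b$.

For row 4, map a word to its first letter, its last letter, and a bit recording whether it has a forbidden pair of adjacent letters. Elements of $eSf$ have the first letter of $e$ and the last letter of $f$. So in (S) and (M), a forbidden pair in the conclusion yields one in a premise. The same holds in (C), because $a_2=a_1a_2a_1$. Thus $L$ has type I.

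For $L^\diamond$, let $A=\{a,b\}$, $\mathit{on}=(A,A)$, $\mathit{off}=(\emptyset,\emptyset)$ and $\mathit{free}=(A,\emptyset)$. A word over these three pairs is in $L^\diamond$ iff no $\mathit{off}$ comes after an $\mathit{on}$. Let $\eta,p,N$ belong to $L^\diamond$, and put $e=\eta(\mathit{free}^{pN})$. Then (S) fails for $u_0=e\,\eta(\mathit{on}^p)\,e$ and $v_1=e\,\eta(\mathit{off}^p)\,e$, with all other elements equal to $e$.

For the first two patterns of row 5, put $g=\eta(\emptyset^{pN})$ and $w=g$. The conclusion of Lemma~\ref{lem:delete} fails for $\F a$ with $y=g$ and $v=g\,\eta(\{a\}^p)\,g$. It fails for $\G(a\to\F b)$ with $y=\eta(\{a\}^p)\,g$ and $v=g\,\eta(\{b\}^p)\,g$. For the last pattern use sets of letters again. Condition (M) fails for $w_0=\{A,\{a\}\}$ and $w_1=\{A,\{b\}\}$, with $e,g,x,u_0,u_1$ all equal to $\{A\}$.

\section{Concluding Remarks}\label{sec:conc}

The \pspace bounds for \ltol extend to open systems and to a logic that imposes temporal fairness on exponentially many profiles. For a top-level assumption given by a fixed pattern, splicing, merging and convexity describe exactly when the bound survives, unless \pspace equals \exptime.

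\smallskip\noindent{\bf Related works.}
The closest work is~\cite{AP21}, from which we take the model and the base logic. Choosing one witness per existential descriptor comes from its analysis of observation satisfiability. Proposition~\ref{prop:interval} adds the profiles of the agents and the upper end of the interval, which is what makes the remaining profiles independent.

Quantifying over profiles across time resembles the product of \ltl with the modal logic S5, whose satisfiability problem is \expspace-complete~\cite{GKWZ03}. For the closely related standpoint \ltl, Demri and Wa{\l}\k{e}ga~\cite{DW24} recover \pspace by forbidding temporal operators under the modalities. This is analogous to the restriction in \ltol that we relax. The finite witnesses for co-safety formulas are standard~\cite{KV01}.

For particular patterns on explicit graphs, the good-path problem is classical. The iteration of $\Phi$ generalises the refinement of strongly connected components that Emerson and Lei use for strong fairness~\cite{EL87}. The layered graph is in the style of the \textsc{np}-hardness proof of Sistla and Clarke for eventualities~\cite{SC85}. Condition (C) excludes an alternating chain in the sense of Wagner~\cite{Wag79}, in the algebraic form presented in~\cite{PP04}. Stable semigroups~\cite{Str94} and the insertion of idempotents~\cite{Til87} are established tools. Classifications with a fixed language or semigroup are known for other problems, including regular simple paths~\cite{BBG13} and subpower membership in commutative semigroups~\cite{BKMS16}. Our contribution is a criterion that covers every $\omega$-regular pattern, with the accompanying algorithms and reductions, and its transfer to open systems through $L^\diamond$.

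\smallskip\noindent{\bf Future works.}
The complexity within type III is left between \nexptime and \expspace. Theorem~\ref{thm:main} treats a fixed pattern at the top level, whereas Theorem~\ref{thm:fair} allows nesting for one family of requirements. It would be useful to classify the patterns that can be nested freely without leaving \pspace.

\end{document}
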